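# A Short Pathwise Proof of First-Order Stationarity for Trust-Region SQP with Random Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Fang, Na, and Kolar that the KKT residual of TR-SQP-STORM, a trust-region sequential quadratic programming method with random models, tends to zero almost surely. We give a short, self-contained proof. It rests on one comparison between nonnegative random variables and their conditional means, which follows from Fatou's lemma. We apply this comparison three times, and the rest is summation along a fixed sample path. No weighted potential function, case-by-case drift estimate, or upcrossing argument is needed. The theorem is obtained under an explicit and weaker condition on the probability of accurate function estimates.

## 1. Introduction

This paper concerns the equality-constrained problem

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[F(x;\xi)]\qquad\text{s.t.}\quad c(x)=0, \tag{1}$$

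in which $c:\mathbb R^d\to\mathbb R^m$ is known exactly, while $f$ and $\nabla f$ are available only through random estimates. Fang, Na, and Kolar [8] introduced TR-SQP-STORM for (1). Their main result [8, Theorem 3] is that its KKT residual converges to zero almost surely.

That result belongs to a line of work in which estimates are accurate only with a fixed probability. [1] analyzed trust-region methods with random models and exact function values, [4] allowed random function values, and [10] controlled their variance by an adaptive parameter. Later, [9] and [7] extended TR-SQP-STORM to second-order stationarity and to inequality constraints. The proof in [8] follows the plan of [4]. It bounds the drift of a potential function in six cases, with up to three subcases each. It then proves a liminf statement and upgrades it to a limit by counting upcrossings. A potential function with a case analysis is still used in recent work such as [6].

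Simpler arguments are known under other accuracy conditions. [11] proved summability of powers of the radii from a single drift estimate, assuming a tail bound that scales with the radius. [13] argued along sample paths, with failure probabilities that are summable, so that all late estimates are accurate. Neither condition is available in [8], where estimates may fail infinitely often and their second moments are not tied to the radius.

We give a pathwise proof under the hypotheses of [8]. It is simpler in three ways.

First, one descent inequality covers successful and unsuccessful steps, whatever the accuracy of the estimates, and it replaces the case analysis. Second, the product of the residual and the radius is shown to be summable. The squared residual then has summable increments and converges, so no upcrossings need to be counted. Third, no expectation involves the time at which the merit parameter stabilizes. This time need not be a stopping time, but on a fixed path it affects only finitely many terms.

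Several ingredients are borrowed. Lemma 4 is a classical stopping argument of the kind used in [5, 12], and Lemma 5 collects standard estimates that also appear in [8]. The Cauchy–Schwarz bound on the function errors is as in [8, 10]. Accumulated errors are weighed against accumulated decrease in complexity analyses such as [3]. The comparison of the logarithm of the radius with a random walk, and the passage from accurate iterations to all iterations, come from [1]. Showing first that the squared gradient norm converges is a known device for stochastic gradient methods [2]. Our contribution is to combine these ideas so that the drift analysis disappears. Everything we use is proved below.

**Notation.** Norms are Euclidean or spectral. A subscript $k$ means evaluation at the iterate $x_k$, a subscript $s_k$ means evaluation at the trial point $x_{s_k}$, and $\bar f,\bar g$ are estimates of $f,\nabla f$. The Jacobian of $c$ is $G$, and $P_k$ is the orthogonal projector onto $\ker G_k$. With $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$ and $\lambda_k=-[G_kG_k^T]^{-1}G_k\nabla f_k$, the true and estimated KKT residuals are

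$$r_k=\|\nabla\mathcal L_k\|=\|(P_k\nabla f_k,\,c_k)\|,\qquad \bar r_k=\|(P_k\bar g_k,\,c_k)\|.$$

We write $O(1)$ for a quantity that is bounded in $n$, with a bound that may depend on the sample path.

## 2. Adaptive Relaxation Technique

We recall how [8] forms a trial step. The radius $\Delta_k$ is split into

$$\breve\Delta_k=\frac{\|c_k\|}{\bar r_k}\Delta_k\qquad\text{and}\qquad\tilde\Delta_k=\frac{\|P_k\bar g_k\|}{\bar r_k}\Delta_k. \tag{2}$$

The step $\Delta x_k$ is the sum of two orthogonal vectors. The normal part is $-G_k^T[G_kG_k^T]^{-1}c_k$, shortened if necessary to length $\breve\Delta_k$. The tangential part approximately minimizes $\bar g_k^Tt+\frac12t^TB_kt$ over $t\in\ker G_k$ with $\|t\|\le\tilde\Delta_k$, where $B_k$ is a Hessian approximation. It attains a fraction $\kappa_{fcd}\in(0,1]$ of the Cauchy decrease. If $\bar r_k=0$, we take the step and both radii in (2) to be zero.

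From this construction we need only (2) and its consequence $\|\Delta x_k\|\le\Delta_k$.

## 3. TR-SQP-STORM

The method of [8] has parameters $\eta,p_g,p_f\in(0,1)$, $\gamma>1$, $\kappa_g,\Delta_{\max}>0$, and $\kappa_f=\kappa_{fcd}\eta^3/16$. It starts from $x_0$, $\Delta_0\in(0,\Delta_{\max}]$, and $\bar\epsilon_0>0$. As in the analysis of [8], accuracy is required conditionally on the history. Let $\mathcal F_k$ be the history at the start of iteration $k$, and let $\mathcal F_{k+1/2}$ be the history at the end of its Step 2.

**Step 1.** Draw $\bar g_k$ so that the event $\mathcal A_k=\{\|\bar g_k-\nabla f_k\|\le\kappa_g\Delta_k\}$ has $\mathbb P(\mathcal A_k\mid\mathcal F_k)\ge p_g$.

**Step 2.** Form $B_k$ and $\Delta x_k$. Choose a merit parameter $\bar\mu_k>0$ for which

$$\mathrm{Pred}_k=\bar g_k^T\Delta x_k+\tfrac12\Delta x_k^TB_k\Delta x_k+\bar\mu_k\big(\|c_k+G_k\Delta x_k\|-\|c_k\|\big)$$

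satisfies

$$-\mathrm{Pred}_k\ge\frac{\kappa_{fcd}}2\|P_k\bar g_k\|\min\Big\{\tilde\Delta_k,\frac{\|P_k\bar g_k\|}{\|B_k\|}\Big\}+\frac{\kappa_{fcd}}2\|c_k\|\min\Big\{\breve\Delta_k,\frac{\|c_k\|}{\|G_k\|}\Big\}. \tag{3}$$

If $B_k=0$, the first minimum is read as $\tilde\Delta_k$.

**Step 3.** Put $x_{s_k}=x_k+\Delta x_k$. Draw $\bar f_k$ and $\bar f_{s_k}$, with errors $e_k=|\bar f_k-f_k|$ and $e_{s_k}=|\bar f_{s_k}-f_{s_k}|$. With $\mathcal B_k=\{\max(e_k,e_{s_k})\le\kappa_f\Delta_k^2\}$, require $\mathbb P(\mathcal B_k\mid\mathcal F_{k+1/2})\ge p_f$ and

$$\max\big\{\mathbb E[e_k^2\mid\mathcal F_{k+1/2}],\ \mathbb E[e_{s_k}^2\mid\mathcal F_{k+1/2}]\big\}\le\bar\epsilon_k^2. \tag{4}$$

Set $\mathrm{Ared}_k=\bar f_{s_k}-\bar f_k+\bar\mu_k(\|c_{s_k}\|-\|c_k\|)$.

**Step 4.** The step is *successful* if it passes both tests

$$\mathrm{Ared}_k/\mathrm{Pred}_k\ge\eta\qquad\text{and}\qquad\bar r_k\ge\eta\max\{\|B_k\|,\|G_k\|,1\}\,\Delta_k. \tag{5}$$

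In that case $x_{k+1}=x_{s_k}$ and $\Delta_{k+1}=\min\{\gamma\Delta_k,\Delta_{\max}\}$. Otherwise $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/\gamma$. A successful step with $-\mathrm{Pred}_k\ge\bar\epsilon_k$ is *reliable* and gives $\bar\epsilon_{k+1}=\gamma\bar\epsilon_k$. Every other step gives $\bar\epsilon_{k+1}=\bar\epsilon_k/\gamma$.

Condition (4) is the one used in the proofs of [8] and stated in [9, (16)]. In Step 3 of [8] it is printed without the squares on the errors. Appendix B covers that reading too.

The assumptions are those of [8].

**Assumption 1** *An open convex set contains all $x_k$ and $x_{s_k}$. On this set $f$ and $c$ are continuously differentiable, $f\ge f_{\inf}$, and $\nabla f$ and $G$ have Lipschitz constants $L_{\nabla f}$ and $L_G$. For some positive constants, with $\kappa_B\ge1$, and for every $k$,*

$$\|B_k\|\le\kappa_B,\quad\|c_k\|\le\kappa_c,\quad\|\nabla f_k\|\le\kappa_{\nabla f},\quad\kappa_{1,G}I\preceq G_kG_k^T\preceq\kappa_{2,G}I.$$

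**Assumption 2** *For some finite random index $\bar K$ and some constant $\hat\mu$, we have $\bar\mu_k=\bar\mu_{\bar K}\le\hat\mu$ whenever $k>\bar K$.*

The following theorem is proved in Appendix A.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let*

$$p_gp_f\ge\frac12\qquad\text{and}\qquad1-p_f\le\frac{\eta^2}{8(\gamma+1)^2}. \tag{6}$$

*Then $\lim_{k\to\infty}\|\nabla\mathcal L_k\|=0$ almost surely.*

Theorem 3 contains [8, Theorem 3]. That theorem assumes $p_gp_f\ge1/2$ and $1-p_f\le\frac{(1-\nu)(\gamma-1)}{4\nu\gamma}$, where $\frac{\nu}{1-\nu}\ge\max\{\gamma^2/\Upsilon,\,2\gamma/\eta\}$ for constants $\Upsilon$ left to the analysis. Since $(\gamma-1)(\gamma+1)^2\le2\gamma^3$, these conditions give

$$1-p_f\le\frac{\Upsilon(\gamma-1)}{4\gamma^3}\le\frac{\Upsilon}{2(\gamma+1)^2}. \tag{7}$$

This implies (6) whenever $\Upsilon\le\eta^2/4$. The constants in [8] include $\Upsilon_2=\kappa_{fcd}\eta^3/4\le\eta^2/4$; see Lemma 6 and (34) there.

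## 4. Conclusion

The almost sure convergence of TR-SQP-STORM follows from three uses of one elementary lemma. The first shows that the accepted predicted reductions are summable, the second that the KKT residual converges, and the third that its limit is zero. The argument includes the boundary case $p_gp_f=1/2$.

## Appendix A. Proofs

### A.1. Fundamental lemmas

**Lemma 4** *Let $(\mathcal H_k)$ be a filtration. Let $X_k$ and $b_k$ be finite nonnegative random variables, measurable with respect to $\mathcal H_{k+1}$ and $\mathcal H_k$ respectively, with $\mathbb E[X_k\mid\mathcal H_k]\le b_k$. Then, almost surely,*

$$\sum_{k<n}X_k\le\sum_{k\le n}b_k+O(1)\qquad\text{for infinitely many }n.$$

**Proof** Put $Z_n=\sum_{k<n}X_k-\sum_{k\le n}b_k$. We must show that $\mathbb P(Z_n\to\infty)=0$. For an integer $j\ge0$, let

$$\tau=\inf\{n:Z_n<-j\},\qquad Y_n=j+\sum_{k<\min(n,\tau)}(X_k-b_k).$$

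On the event $\{n<\tau\}\in\mathcal H_n$ we have $Y_{n+1}=Y_n+X_n-b_n=(j+Z_n)+X_n\ge0$. Elsewhere $Y_{n+1}=Y_n$. Hence $Y_n\ge0$ and $\mathbb E[Y_n]\le j$ for all $n$, and Fatou's lemma gives $\liminf Y_n<\infty$ almost surely.

If $Z_n\to\infty$ on a path, then $Z_n$ is bounded below, so $\tau=\infty$ for some $j$. For that $j$ we have $Y_n\ge Z_n\to\infty$. Such paths therefore lie in a countable union of null sets. ■

The next lemma is deterministic. Write $\alpha=\kappa_{fcd}\eta/2$, and note that $|r_k-\bar r_k|\le\kappa_g\Delta_k$ on $\mathcal A_k$.

**Lemma 5** *Under Assumptions 1 and 2, there are constants $\zeta\ge\kappa_g$ and $L$ with the following properties.*

*(a) If the second test in (5) holds, then $-\mathrm{Pred}_k\ge\alpha\bar r_k\Delta_k\ge\alpha\eta\Delta_k^2$.*

*(b) If $k>\bar K$, $\mathcal A_k\cap\mathcal B_k$ occurs, and $r_k\ge\zeta\Delta_k$, then step $k$ is successful.*

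*(c) For every $k$, $|r_{k+1}-r_k|\le L\Delta_k$.*

**Proof** (a) By the second test and (2), the two minima in (3) are at least $\eta\tilde\Delta_k$ and $\eta\breve\Delta_k$. The claim follows from $\|P_k\bar g_k\|\tilde\Delta_k+\|c_k\|\breve\Delta_k=\bar r_k\Delta_k$ and $\bar r_k\ge\eta\Delta_k$.

(b) On $\mathcal A_k\cap\mathcal B_k$, Taylor's theorem for $f$ and $c$ gives

$$|\mathrm{Ared}_k-\mathrm{Pred}_k|\le C\Delta_k^2,\qquad C=2\kappa_f+\kappa_g+\tfrac12(L_{\nabla f}+\kappa_B+\hat\mu L_G).$$

Take $\zeta=\kappa_g+\max\{\kappa_B,\sqrt{\kappa_{2,G}},\,C/(\alpha(1-\eta))\}$. Then $\bar r_k\ge(\zeta-\kappa_g)\Delta_k$, so the second test holds. By (a), $C\Delta_k^2\le(1-\eta)|\mathrm{Pred}_k|$, so the first test holds too.

(c) The multiplier $\lambda_i$ minimizes $\|\nabla f_i+G_i^T\lambda\|$ and satisfies $\|\lambda_i\|\le\kappa_{\nabla f}/\sqrt{\kappa_{1,G}}$. Thus, for $\{i,j\}=\{k,k+1\}$ in either order,

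$$r_j\le\|(\nabla f_j+G_j^T\lambda_i,\,c_j)\|\le r_i+(L_{\nabla f}+L_G\|\lambda_i\|)\Delta_k+\|c_{k+1}-c_k\|.$$

The last term is at most $(\sqrt{\kappa_{2,G}}+L_G\Delta_{\max})\Delta_k$. ■

Let $D_k=-\mathrm{Pred}_k$ if step $k$ is successful, and let $D_k=0$ otherwise. By Lemma 5(a), $D_k\ge0$.

**Lemma 6** *Under the conditions of Theorem 3, $\sum_kD_k<\infty$ and $\sum_k\Delta_k^2<\infty$ almost surely.*

**Proof** Let $X_k=(e_k+e_{s_k})\mathbf 1_{\mathcal B_k^c}$. By the Cauchy–Schwarz inequality, (4), and (6),

$$\mathbb E[X_k\mid\mathcal F_{k+1/2}]\le2\sqrt{1-p_f}\;\bar\epsilon_k\le b_k,\qquad b_k:=\frac{\eta\,\bar\epsilon_k}{\sqrt2\,(\gamma+1)}. \tag{8}$$

So Lemma 4 applies with $\mathcal H_k=\mathcal F_{k+1/2}$. Fix a path on which its conclusion holds.

Put $\phi_k=f_k+\bar\mu_{\bar K}\|c_k\|\ge f_{\inf}$. For every $k>\bar K$,

$$\tfrac34\eta D_k\le\phi_k-\phi_{k+1}+X_k. \tag{9}$$

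For an unsuccessful step this says only that $X_k\ge0$. For a successful step, the first test gives

$$\eta D_k\le-\mathrm{Ared}_k\le\phi_k-\phi_{k+1}+2\kappa_f\Delta_k^2+X_k,$$

and $2\kappa_f\Delta_k^2=\frac14\alpha\eta^2\Delta_k^2\le\frac14\eta D_k$ by Lemma 5(a).

A reliable step has $\bar\epsilon_k\le D_k$, so every step satisfies $\bar\epsilon_{k+1}\le\gamma^{-1}\bar\epsilon_k+(\gamma-\gamma^{-1})D_k$. Summing over $k<n$ and rearranging gives

$$\sum_{k\le n}\bar\epsilon_k\le\frac{\gamma\bar\epsilon_0}{\gamma-1}+(\gamma+1)\sum_{k<n}D_k. \tag{10}$$

Now sum (9), and then apply Lemma 4 and (10). For infinitely many $n$,

$$\frac{3\eta}4\sum_{k<n}D_k\le\sum_{k<n}X_k+O(1)\le\sum_{k\le n}b_k+O(1)\le\frac{\eta}{\sqrt2}\sum_{k<n}D_k+O(1).$$

Since $3/4>1/\sqrt2$, we obtain $\sum_kD_k<\infty$.

Finally, Lemma 5(a) gives $\Delta_{k+1}^2\le\gamma^{-2}\Delta_k^2+\gamma^2D_k/(\alpha\eta)$. Summing as in (10) shows that $\sum_k\Delta_k^2<\infty$. ■

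### A.2. Proof of Theorem 3

**Proof** Let $I_k$ be the indicator that $\mathcal A_k\cap\mathcal B_k$ fails. By the tower property, $\mathbb E[I_k\mid\mathcal F_k]\le1-p_gp_f\le1/2$. Let $a_k=r_k\Delta_k$, which is $\mathcal F_k$-measurable and uniformly bounded. Apply Lemma 4 with $\mathcal H_k=\mathcal F_k$ to the pairs $(X_k,b_k)=(I_ka_k,\,a_k/2)$ and $(I_k,\,1/2)$. Almost surely, each of the inequalities

$$\sum_{k<n}I_ka_k\le\frac12\sum_{k<n}a_k+O(1),\qquad\qquad\sum_{k<n}I_k\le\frac n2+O(1) \tag{11}$$

holds for infinitely many $n$. Fix a path on which this and the conclusion of Lemma 6 hold.

*The residual converges.* Let $k>\bar K$ and $I_k=0$. By Lemma 5(b), either $r_k<\zeta\Delta_k$ or the step is successful. In the latter case, Lemma 5(a) gives $a_k\le\bar r_k\Delta_k+\kappa_g\Delta_k^2\le D_k/\alpha+\kappa_g\Delta_k^2$. Either way,

$$a_k\le D_k/\alpha+\zeta\Delta_k^2.$$

Hence $\sum_k(1-I_k)a_k<\infty$ by Lemma 6, and the first inequality in (11) yields $\sum_ka_k<\infty$. By Lemma 5(c),

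$$|r_{k+1}^2-r_k^2|\le2La_k+L^2\Delta_k^2.$$

The right side is summable, so $r_k$ has a limit.

*The limit is zero.* Suppose it is positive. Since $\Delta_k\to0$, all large $k$ satisfy $r_k\ge\zeta\Delta_k$ and $\gamma\Delta_k\le\Delta_{\max}$. By Lemma 5(b), all large $k$ with $I_k=0$ then have $\Delta_{k+1}=\gamma\Delta_k$. Every $k$ has $\Delta_{k+1}\ge\Delta_k/\gamma$. Therefore

$$\log_\gamma\Delta_n\ge n-2\sum_{k<n}I_k-O(1).$$

By the second inequality in (11), the right side is bounded below along a subsequence. This contradicts $\Delta_n\to0$. ■

## Appendix B. The first-moment reading of Step 3

This appendix is not needed for Theorem 3. It shows that [8, Theorem 3] also holds, for a suitable constant $\Upsilon$, if its Step 3 is read exactly as printed. Let

$$H=1+(\kappa_{\nabla f}+\hat\mu\sqrt{\kappa_{2,G}})\Delta_{\max}+\tfrac12(L_{\nabla f}+\hat\mu L_G)\Delta_{\max}^2,$$

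so that $|\phi_{k+1}-\phi_k|\le H-1$ by Taylor's theorem.

**Lemma 7** *Replace $e_k^2,e_{s_k}^2$ in (4) by $e_k,e_{s_k}$. Suppose that Assumptions 1 and 2 hold, that $p_gp_f\ge1/2$, and that (7) holds with $\Upsilon=\eta^2/(9H)$. Then $\|\nabla\mathcal L_k\|\to0$ almost surely.*

**Proof** Condition (4) was used only to prove $\sum_kD_k<\infty$. With $X_k$ as in Lemma 6, put

$$D_k'=\min\{D_k,\,1+\bar\epsilon_k\},\qquad X_k'=\min\{X_k,\,H+\bar\epsilon_k\}.$$

Inequality (9) holds for the primed variables because $D_k'\le\phi_k-\phi_{k+1}+H+\bar\epsilon_k$. Inequality (10) holds for them because $\bar\epsilon_k\le D_k'$ on reliable steps. With $q=1-p_f$,

$$\mathbb E[X_k'\mid\mathcal F_{k+1/2}]\le\min\{2\bar\epsilon_k^2,\,qH\}+q\bar\epsilon_k\le(\sqrt{2qH}+q)\,\bar\epsilon_k\le3\sqrt{qH}\,\bar\epsilon_k\le b_k,$$

where the last inequality follows from (7). The proof of Lemma 6 now gives $\sum_kD_k'<\infty$. In particular $D_k'<1$, and hence $D_k'=D_k$, for all large $k$. So $\sum_kD_k<\infty$, and the rest of Appendix A applies unchanged. ■
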